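# On the iteration counts of restricted and classical additive Schwarz methods for elliptic systems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare restricted additive Schwarz (RAS) under GMRES with classical additive Schwarz (AS) under conjugate gradients, as the ratio $\delta/\tau$ of overlap to subdomain size tends to zero. We treat symmetric elliptic systems with subdomainwise constant coefficients, on planar partitions into convex polygons with finitely many vertex types. Under a nondegeneracy condition at the vertices, and with a suitable coarse space, RAS needs $O(\sqrt{\tau/\delta})$ iterations, independently of the number of subdomains. For the undiscretized operators on a partition with a cross point, its worst-case iteration count is at most $\sqrt{2/\Lambda}+o(1)$ times that of AS, with an explicit $\Lambda>2$. For the Poisson equation on a Cartesian partition this factor is $2/\sqrt5$. The inequality persists on sufficiently fine finite element meshes. For the undiscretized operators, the nondegeneracy condition holds for all scalar equations, for almost all systems, and for isotropic elasticity outside a discrete set of Poisson ratios.

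**Keywords:** Restricted additive Schwarz, GMRES, cross points, linear elasticity.

## 1 Introduction

Cai and Sarkis [3] obtained RAS from AS by discarding the part of each local correction that lies outside the original subdomain. They reported that the new method communicates less and also takes fewer iterations. Since symmetry is lost, the classical theory [6, 18] does not explain the second observation.

We recall the closest work. Frommer and Szyld [8] proved convergence of the stationary iteration for M-matrices. Efstathiou and Gander [7] identified that iteration with the parallel Schwarz method, which explains why it can converge when undamped AS does not. The harmonic overlap variant [2] recovers symmetry by modifying the subdomains. One-dimensional bounds are given in [16], eigenmodes at cross points are studied in [4], and spectral distributions for Toeplitz-like matrices in [15]. In [14, 17], spectral coarse spaces are enriched until the two-level iteration contracts. RAS by itself need not contract in the energy norm [12].

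Galvis [9] wrote the classical and the restricted methods as $EE^T$ and $FE^T$, with two extension operators. For a variant of RAS he stated a condition number bound smaller than the usual one for AS. For RAS itself, he left open the estimate of the angle between $\mathcal R(E^T)$ and $\mathcal R(F^T)$. He also suggested elasticity and two-level methods as further applications, and noted that condition numbers do not control GMRES.

We use his operators to compare the iteration counts themselves. Throughout, the problem is planar, $\delta/\tau$ is small, and the partition and the coarse space satisfy (A1) and (A2) of Section 2. We call a vertex *regular* if a model problem attached to it has only the zero solution. We prove the following.

1. **RAS is strictly faster than AS.** For the undiscretized operators, with regular vertices and a cross point, the ratio of the worst-case iteration counts has upper limit at most $\sqrt{2/\Lambda}<1$ at every fixed tolerance (Theorem 15). The same holds on sufficiently fine meshes (Corollary 16).
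2. **A GMRES theory for systems.** With regular vertices, the angle of [9] stays away from $\pi/2$, and RAS asymptotically obeys the conjugate gradient bound of AS with the largest eigenvalue replaced by $2$ (Remark 9 and Theorem 14). This also covers finite elements with Boolean weights and a fixed number of overlap layers.
3. **Regularity.** For the undiscretized operators, every vertex is regular for scalar equations, for almost every system, and for isotropic elasticity outside a discrete set of Poisson ratios. There are corresponding results on nonobtuse meshes (Theorem 8).

The mechanism is as follows. The two operators have asymptotically the same small eigenvalues. Up to finitely many clusters, the spectrum of RAS lies near $[0,2]$. The spectrum of AS fills $[0,\Lambda]$, because of singularities at the points where the boundaries of two overlapping subdomains cross.

We borrow several standard tools: IMS localization [5], hole filling [19], Faber-type polynomials [1], and weighted positivity [13]. That RAS and AS essentially agree where only two subdomains overlap is an idea present in [2, 7].

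Section 2 sets up the framework and Section 3 treats AS. Section 4 studies RAS near a vertex. Section 5 gives condition number and resolvent estimates, and Section 6 the iteration estimates.

## 2 A Hilbert space framework

### 2.1 The operators

Let $D\subset\mathbb R^2$ be a convex polygon, partitioned into $N_S\ge2$ convex polygons $D_\ell$ of diameter at most $\tau$. The corners of the $D_\ell$ are the *vertices*, and those inside $D$ are the *cross points*. Put $\Gamma=\bigcup\partial D_\ell$. For functions with $m$ complex components let
$$a(u,v)=\int_D\mathbb A\nabla u:\nabla\bar v ,$$
where $\mathbb A$ is real, symmetric, positive definite on $m\times2$ matrices, and constant on each $D_\ell$. Homogeneous isotropic elasticity with a clamped boundary corresponds, up to a factor, to
$$a(u,v)=\int_D\nabla u:\nabla\bar v+\gamma\operatorname{div}u\operatorname{div}\bar v. \tag{1}$$
For Poisson ratio $\nu$, we have $\gamma=1/(1-2\nu)$ in plane strain and $\gamma=(1+\nu)/(1-\nu)$ in plane stress.

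Let $\mathcal O_\ell=\{x\in D:\operatorname{dist}(x,D_\ell)<\delta\}$. The distance is Euclidean. On a Cartesian partition, the maximum norm may be used instead, here and in the weights. We consider two cases.

**(C) Continuous case.** Here $H=H_0^1(D)^m$ and $G_\ell=H_0^1(\mathcal O_\ell)^m$. The weights are
$$\chi_\ell=\eta_\ell\Big/\sum_k\eta_k,\qquad \eta_\ell=\varphi\big(\operatorname{dist}(\cdot,D_\ell)/\delta\big),$$
where $\varphi\ge0$ is a fixed Lipschitz function with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$.

**(D) Discrete case.** Here $H\subset H_0^1(D)^m$ is the piecewise linear space on a shape-regular mesh fitted to the partition, with element diameters in $[\delta/C_0,\delta]$. The space $G_\ell$ is spanned by the basis functions with nodes in $\mathcal O_\ell$. The weights $\chi_\ell\ge0$ are piecewise linear, sum to one, and vanish at the nodes at distance at least $\delta$ from $D_\ell$. Products $\psi v$ are taken nodewise. Boolean nodal weights give the method of [3].

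In both cases let $G=\prod_\ell G_\ell$, with inner product $b(w,\phi)=\sum_\ell a(w_\ell,\phi_\ell)$. Define
$$Ew=\sum_\ell w_\ell,\qquad Fw=\sum_\ell\chi_\ell w_\ell,\qquad \widehat Ev=\{\chi_\ell v\}.$$
Then $E\widehat E=I$ and $E^Tu=\{P_\ell u\}$, where $P_\ell$ is the $a$-orthogonal projection onto $G_\ell$. Let $P_0$ be the projection onto a coarse space $V_0\subset H$ spanned by real functions. Put
$$P=EE^T,\qquad T=FE^T,\qquad \mathcal P=P_0+P,\qquad \mathcal T=P_0+T.$$
The AS operator is $\mathcal P$ and the RAS operator is $\mathcal T$. Unmarked norms are those of $a$ and $b$.

For $0<\varepsilon<1$, and polynomials normalized by $p(0)=1$, define
$$k_{AS}(\varepsilon)=\min\{\deg p:\|p(\mathcal P)\|\le\varepsilon\},\qquad k_{RAS}(\varepsilon)=\min\{\deg p:\|p(\mathcal T)\|<\varepsilon\}.$$
Taking real parts of the coefficients does not increase these norms. GMRES for $\mathcal T$ in the inner product $a$ reduces every residual by the factor $\varepsilon$ within $k_{RAS}(\varepsilon)$ steps.

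Since $\mathcal P$ is self-adjoint, $k_{AS}(\varepsilon)$ is exactly the worst-case iteration count, both for the energy error of conjugate gradients and for the residual of GMRES. This is Greenbaum's theorem [11]. In infinite dimensions one applies it with approximate eigenvectors at the alternation points.

### 2.2 Assumptions

A *vertex model* is a configuration as above with $\delta=1$, in which $D$ is the plane or a convex sector, and the $D_\ell$ are finitely many convex sectors with apex $0$. Its spaces $G_\ell$ are the energy completions of the compactly supported functions. In a model, $\mathcal N(E)$ and $\mathcal N(F)$ are defined by pointwise vanishing, and $E^TF$ denotes the operator on $G$ with form $a(Fw,E\phi)$.

Put $L=\tau/\delta$. We always assume the following.

**(A1)** The discs $B(z,c_0\tau)$ about the vertices are disjoint. In each of them, after translation and scaling by $1/\delta$, all data coincide with those of a model from a fixed finite list.

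**(A2)** We have $\dim V_0\le C_0N_S$, $\ \mathcal P\ge (C_0L)^{-1}$, and $a(Pv,v)\le C_0L^{-1}a(v,v)$ for $v\in V_0$.

A model is **regular** if
$$\mathcal N(E)^\perp\cap\mathcal N(F)=\{0\}.$$

**Remark 1.** In case (C), (A1) holds for every fixed partition as $\delta\to0$, and for periodic families with any number of subdomains. In case (D) one can use uniform refinements of such partitions, with $\delta$ a fixed multiple of the mesh size and the nodes of each edge assigned to one neighbour.

Assumption (A2) holds for $V_0=\{0\}$ on a fixed partition. It holds uniformly in $N_S$ if the $D_\ell$ form a triangulation and $V_0$ is its piecewise linear space. In both examples the lower bound on $\mathcal P$ is that of [6]. For the last condition, write $a(v,\phi)$ as a sum of edge integrals and use $\|\phi\|_{L^2(\Gamma)}\le C\delta^{1/2}\|\phi\|$ for $\phi\in G_\ell$. The same argument covers bilinear coarse functions for the Laplacian on a Cartesian partition.

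### 2.3 Basic inequalities

From now on we scale so that $\delta=1$, and we assume $L$ large. The constants $c,C$ are independent of $L$ and $N_S$.

Let $d(x)$ be the distance to the set of vertices. Let $S$ be the set of points within distance $2$ of $\Gamma$, enlarged in case (D) to a union of elements. The gradients $\nabla\chi_\ell$ are bounded and vanish outside $S$. By (A1), two edges either meet at an angle bounded below or are at distance at least $c_0L$. Hence there is $R_0\ge4$ such that a point with $d\ge R_0$ is within distance $3$ of at most two subdomains.

A function $v\in G_\ell$ vanishes outside the convex set $\{\operatorname{dist}(\cdot,D_\ell)<3\}$. In particular, it vanishes somewhere on each circle of radius $r\ge4$ about a vertex $z$. Hardy's inequality for convex sets and Friedrichs' inequality on the circle give
$$\|v\|_{L^2(S)}\le C\|v\|,\qquad \int_{|x-z|=r}|v|^2\le Cr^2\int_{|x-z|=r}|\nabla v|^2. \tag{2}$$
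In arguments that cover both cases we use the product rule only in the form
$$\|\nabla(\psi v)-\psi\nabla v\|_{L^2(K)}\le C\|\nabla\psi\|_{L^\infty(K)}\|v\|_{L^2(K)}. \tag{3}$$
Here $K$ is any set in case (C), and an element in case (D), where (3) follows from the inverse inequality. Multiplication by $\psi$ commutes with $E$, $F$ and $\widehat E$.

By (2) and (3), the operators $E$, $F$, $\widehat EE$ and $\widehat EF$ are uniformly bounded. Writing $v=E(E^TP^{-1}v)$, we obtain
$$\|\widehat Ev\|+\|v\|_{L^2(S)}\le C\|P^{-1/2}v\|. \tag{4}$$

Finally, $I-T$ is compact. In case (C) this follows from the identity
$$\|\chi v\|^2=\operatorname{Re}a(v,\chi^2v)+\int\mathbb A(v\otimes\nabla\chi):(\bar v\otimes\nabla\chi), \tag{5}$$
whose first term on the right vanishes for $\chi=\chi_\ell$ and $v=u-P_\ell u$. Consequently, for $\lambda\ne1$, the operators $T-\lambda$ and $\mathcal T-\lambda$ are invertible whenever they are injective.

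## 3 The spectrum of the classical additive method

By (A1) we can fix more than $\dim V_0$ disjoint squares $Q\subset D$ of side $cL$. Each is centred on an interior edge, is aligned with it, and meets only the two corresponding $\mathcal O_\ell$.

**Lemma 2.** *The number $\lambda_1=\min\operatorname{spec}\mathcal P$ satisfies $c/L\le\lambda_1\le C/L$.*

*Proof.* The lower bound is in (A2). In each square take a bump function of height one and bounded energy. On the span of these functions, (4) gives
$$L\|v\|^2\le C\|v\|_{L^2(S)}^2\le Ca(P^{-1}v,v).$$
So the spectral subspace of $P$ for $(0,C/L]$ has dimension greater than $\dim V_0$. It contains a nonzero $u\perp V_0$, and $\mathcal Pu=Pu$. ∎

The rest of this section concerns case (C). Let $J_1,J_2$ be intervals with bounded nonempty intersection, neither containing the other. For $\xi>0$, let $a_\xi$ be a Hermitian first-order integral form on $H_0^1(J_1\cup J_2)^m$. Assume that it is polynomial in $\xi$ and that its integrand is uniformly equivalent to $|U'|^2+\xi^2|U|^2$.

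Put $V_j=H_0^1(J_j)^m$ and $V_j'=V_j\ominus(V_1\cap V_2)$. Let $\rho(\xi)$ be the cosine of the minimal angle between $V_1'$ and $V_2'$.

**Lemma 3.** *The function $\rho$ is continuous and $\rho(\xi)\le C/\xi$. If $\rho(\xi)>0$ and $\lambda=1\pm\rho(\xi)$, there are unit vectors $W_j\in V_j'$ such that*
$$a_\xi(W_1+W_2,Y)=\lambda\,a_\xi(W_j,Y)\qquad(Y\in V_j,\ j=1,2). \tag{6}$$

*Proof.* Continuity follows from that of the inner product. The pairing of $V_1'$ with $V_2'$ has finite rank, since it involves only the restrictions to $J_1\cap J_2$, and these solve an ordinary differential system. Its leading singular vectors, with a choice of sign, satisfy (6).

Let $\psi$ be Lipschitz, equal to $0$ on $J_1\setminus J_2$ and to $1$ on $J_2\setminus J_1$. Then $\psi W_1$ and $(1-\psi)W_2$ belong to $V_1\cap V_2$. Hence
$$a_\xi(W_1,W_2)=a_\xi(W_1,\psi W_2)-a_\xi(\psi W_1,W_2)=O(1/\xi).\qquad∎$$

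Choose a cross point and a subdomain that has angle $\theta<\pi$ there. For a direction $\alpha$, let $n_\alpha$ be a unit vector perpendicular to it. Using the coefficient of the chosen subdomain, define the symmetric $m\times m$ matrix $A(\alpha)$ by
$$A(\alpha)e\cdot e=\mathbb A(e\otimes n_\alpha):(e\otimes n_\alpha).$$
Let $K_\theta$ be the integral of $A(\alpha)^{-1}$ over the directions of the sector, and $K_\pi$ its integral over a half turn. Set
$$\Lambda=3-\lambda_{\min}(K_\pi^{-1}K_\theta)\in(2,3). \tag{7}$$
For the Laplacian, $\Lambda=3-\theta/\pi$. For (1), $\Lambda\ge3-\theta/\pi$, because $K_\pi$ is a multiple of the identity and $A(\alpha)^{-1}$ has constant trace.

**Theorem 4.** *In case (C), suppose that the partition has a cross point. Then $[4-\Lambda,\Lambda]\subset\operatorname{spec}\mathcal P$, and every point of $[0,\Lambda]$ is within $C/L$ of $\operatorname{spec}\mathcal P$.*

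*Proof.* **The crossing of two boundaries.** Call the chosen subdomain $D_3$, and its neighbours along the two sides of the angle $D_1$ and $D_2$. Let $p\in D_3$ be at distance $1$ from both sides. Use polar coordinates $(e^t,\alpha)$ about $p$. Near $p$, the sets $\mathcal O_1$ and $\mathcal O_2$ are the half-planes given by
$$J_1=(0,\pi),\qquad J_2=(\pi-\theta,2\pi-\theta).$$
For the Euclidean distance, the only other subdomain present near $p$ is $\mathcal O_3$. For the maximum norm there is a fourth, which coincides near $p$ with $\mathcal O_1\cap\mathcal O_2$.

In the variables $(t,\alpha)$ the coefficients of $a$ do not depend on $t$. Substituting $e^{i\xi t}U(\alpha)$ defines forms $a_\xi$ as above, now including $\xi=0$. Take $W_j$ and $\lambda$ from (6), and a nonzero $\psi\in C_c^\infty(-2,-1)$. Put
$$u_k=\psi(t/k)e^{i\xi t}(W_1+W_2).$$
Then $\|u_k\|^2\simeq k$, and $P_3u_k=u_k$ for large $k$. Moving the cutoff onto a test function $\phi\in G_j$, $j\ne3$, costs $O(k^{-1/2})\|\phi\|$, by Friedrichs' inequality in $\alpha$. Hence (6) gives
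$$P_ju_k=\lambda\psi(t/k)e^{i\xi t}W_j+O(k^{-1/2})\qquad(j=1,2).$$
The fourth projection, if present, is $O(k^{-1/2})$, since $W_j\perp V_1\cap V_2$. The functions $u_k/\|u_k\|$ tend weakly to zero, and $P_0$ has finite rank. Therefore $2\pm\rho(\xi)\in\operatorname{spec}\mathcal P$.

At $\xi=0$ the form is $\int A(\alpha)U'\cdot\bar U'$. A function in $V_1'$ with value $e$ at $\pi-\theta$ has least possible energy
$$\big(K_\theta^{-1}+(K_\pi-K_\theta)^{-1}\big)e\cdot\bar e.$$
By $\pi$-periodicity of $A$, the same formula holds in $V_2'$ with the value $e'$ at $\pi$. The pairing of the two functions is $-K_\theta^{-1}e\cdot\bar e'$. Simultaneous diagonalization gives $\rho(0)=\Lambda-2$. Since $\rho(\xi)\to0$ at infinity, the first assertion follows.

**Waves along an edge.** In a square $Q$, choose coordinates in which the edge is $x_1=0$. Substituting $e^{i\xi x_2}U(x_1)$ defines forms $a_\xi$ with $J_1=(-\infty,1)$ and $J_2=(-1,\infty)$.

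We claim that $1-\rho(\xi)\le C\xi$. For $\xi\le1$ and a unit vector $e$, split $U=e^{-\xi|x_1|}e$ as $U_0+U_1+U_2$, with $U_0\in V_1\cap V_2$ and $U_j\in V_j'$. Then
$$C\xi\ge a_\xi(U,U)\ge(1-\rho)\,a_\xi(U_2,U_2)\ge c(1-\rho),$$
because $U_2(-1)=0$ and $U_2(1)=e^{-\xi}e$. This proves the claim.

Let $C_1/L\le\lambda\le4-\Lambda$, with $\lambda\ne1$ and $C_1$ large. There is $\xi$ with $\rho(\xi)=|1-\lambda|$, and the claim gives $\xi\ge c\lambda$. Put $w=e^{i\xi x_2}(W_1,W_2)$, and define
$$t(w,\phi)=a(Ew,E\phi)-\lambda b(w,\phi),\qquad\|\phi\|_\lambda^2=\|E\phi\|^2+\lambda\|\phi\|^2 .$$
A subscript $Q$ restricts the integrals to $Q$. Let $\psi$ be a smooth cutoff at scale $L$, supported in $Q$ and equal to one on its middle half. By (6), $t(w,\psi\phi)=0$ for all $\phi\in G$.

For $u=e^{i\xi x_2}U(x_1)$, we have $u=(i\xi)^{-1}\partial_2u$ and the same identity for $\mathbb A\nabla u$. One integration by parts in $x_2$ gives
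$$|a(\psi u,v)-a(u,\psi v)|\le\frac C{\xi L}\|\nabla u\|_{L^2(Q)}\big(\|\nabla v\|_{L^2(Q)}+L^{-1}\|v\|_{L^2(Q)}\big).$$
For $v=\phi_j$, the last term is controlled by Friedrichs' inequality. For $v=E\phi$, Poincaré's inequality gives
$$L^{-1}\|v\|_{L^2(Q)}\le C\big(\|\nabla v\|_{L^2(Q)}+L^{-1/2}\|v\|_{L^2(Q\cap\{|x_1|<1\})}\big)\le C\|\phi\|_{\lambda,Q}.$$
For $|x_1|>1$, the $W_j$ are decaying solutions of a constant coefficient system in the variable $\xi(|x_1|-1)$. Since $\xi L$ is large, $\|w\|_{\lambda,Q}\le C\|\psi w\|_\lambda$. Altogether,
$$|t(\psi w,\phi)|\le\frac C{\lambda L}\|\psi w\|_\lambda\|\phi\|_{\lambda,Q}.$$

In the inner product of $\|\cdot\|_\lambda$, the form $t$ is represented by $(E^TE-\lambda)(E^TE+\lambda)^{-1}$. Summing over the disjoint squares, we find that this operator has norm at most $C/(\lambda L)$ on a subspace of dimension greater than $\dim V_0$. So the spectral subspace of $E^TE$ for $[\lambda-C/L,\lambda+C/L]$ has dimension greater than $\dim V_0$. For $C_1$ large this interval excludes $0$, and the same holds for $P=EE^T$. We finish by choosing a vector orthogonal to $V_0$, as in Lemma 2. The remaining values of $\lambda$ are covered by enlarging $C$. ∎

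## 4 The restricted method near a vertex

### 4.1 Localization

For $\lambda\in\mathbb C\setminus[0,2]$ consider the forms
$$t_\lambda(w,\phi)=a(Fw,E\phi)-\lambda b(w,\phi),\qquad\phi\in G,$$
$$t_*(w,(\phi,\phi'))=b(w,\phi)+b(\widehat EFw,\phi'),\qquad(\phi,\phi')\in\mathcal N(E)\times G.$$
Both forms are local, and both test spaces are preserved by cutoffs. Let $r_\lambda(w)$ and $r_*(w)$ be the norms of the corresponding functionals. If $\Pi$ is the orthogonal projection onto $\mathcal N(E)$, then
$$r_\lambda(w)=\|(E^TF-\lambda)w\|,\qquad r_*(w)^2=\|\Pi w\|^2+\|\widehat EFw\|^2.$$
We write $t,r$ for either pair. Constants are locally uniform in $\lambda$. The next two lemmas hold both on $D$ and in the models.

Let $G^{\rm far}$ consist of the $w\in G$ that vanish on $\{d<R_0\}$. Let $\mathcal D\subset G^{\rm far}$ be spanned by the elements with one function of $G_k\cap G_\ell$ in two positions $k\ne\ell$, and zeros elsewhere. This is a finite orthogonal sum of closed subspaces. At most two subdomains overlap on $\{d\ge R_0\}$, and $(E-F)w=\sum_{k\ne\ell}\chi_kw_\ell$. Therefore
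$$Ey=2Fy,\quad E^TFy=y\quad(y\in\mathcal D),\qquad(E-F)G^{\rm far}\subset F\mathcal D. \tag{8}$$

**Lemma 5.** *If $w\in G^{\rm far}$, then $\|w\|\le Cr(w)$.*

*Proof.* For $r_\lambda$, write $w=w'+y$ with $y\in\mathcal D$ and $w'\perp\mathcal D$. By (8),
$$t_\lambda(w,w')=\|Ew'\|^2-\lambda\|w'\|^2,\qquad 0\le\|Ew'\|^2\le2\|w'\|^2.$$
Thus $\operatorname{dist}(\lambda,[0,2])\|w'\|\le r_\lambda(w)$. Also $|1-\lambda|\|y\|=r_\lambda(y)\le r_\lambda(w)+C\|w'\|$.

For $r_*$, choose $y\in\mathcal D$ with $(E-F)w=Fy$. Then $\phi=w-\tfrac12y-\widehat EFw$ lies in $\mathcal N(E)$, and $b(y,\phi)=0$. Hence $\|\phi\|\le2r_*(w)$. Applying $F$ to the definition of $\phi$ gives $\|Fy\|\le Cr_*(w)$. Finally, $\|y\|^2=2\|Fy\|^2$. ∎

**Lemma 6.** *For all $w\in G$, we have $\|w\|\le C\big(r(w)+\|w\|_{L^2(S)}\big)$.*

*Proof.* Put $x=r(w)+\|w\|_{L^2(S)}$. For $v=Ew$ and for $v=Fw$, (3) gives
$$|b(w,\widehat Ev)-a(Fw,v)|\le Cx\|w\|.$$
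Testing with $w-\widehat EEw\in\mathcal N(E)$ now yields $\|w\|\le C(x+\|Fw\|)$. For $r_*$ we have $\|Fw\|\le Cx$. For $r_\lambda$, testing with $\widehat EFw$ gives $|1-\lambda|\|Fw\|^2\le Cx\|w\|$. The assertion follows in both cases. ∎

**Lemma 7.**

*(a) In each model there is a disc $B$ such that $\|w\|\le C(r(w)+\|w\|_{L^2(B)})$.*

*(b) If $\|w\|\le Cr(w)$ in every model, then $\|w\|\le C'r(w)$ on $D$ for all large $L$.*

*Proof.* Let $R\ge2R_0$. For a vertex $z$, let $\psi_z$ equal $2-\log|x-z|/\log R$ on $R\le|x-z|\le R^2$, one inside this annulus, and zero outside. Put $\psi_\infty=1-\sum_z\psi_z$. Define
$$|w|_z^2=\int_{B(z,2R^2)}|\nabla w|^2+1_S|w|^2,\qquad|w|_\infty=\|w\|.$$
Let $j$ range over the vertices and $\infty$, and let $c_0L\ge2R^2$. By (2) and (3), with constants independent of $R$,
$$\|\psi_jw\|\le C|w|_j,\qquad\sum_j|w|_j^2\le C\|w\|^2,\qquad\|w\|^2\le2\sum_j\|\psi_jw\|^2,$$
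$$|t(\psi_jw,\phi)-t(w,\psi_j\phi)|\le\frac C{\log R}|w|_j|\phi|_j. \tag{9}$$

For (a), (9) gives $r(\psi_jw)\le Cr(w)+C\|w\|/\log R$. Apply Lemma 6 to $\psi_0w$ and Lemma 5 to $\psi_\infty w$, and take $R$ large.

For (b), regard $\psi_zw$ as an element of the model at $z$. By the hypothesis, and by Lemma 5 for $j=\infty$, there are test functions $\phi_j$ with
$$t(\psi_jw,\phi_j)=\|\psi_jw\|^2,\qquad\|\phi_j\|\le C\|\psi_jw\|.$$
Then $\phi=\sum_j\psi_j\phi_j$ is a test function on $D$, with $\|\phi\|\le C\|w\|$. By (9),
$$|t(w,\phi)|\ge\Big(\frac12-\frac C{\log R}\Big)\|w\|^2.$$
It remains to fix $R$ large. ∎

By (a) and Rellich's theorem, each model operator $w\mapsto t(w,\cdot)$ has closed range and finite-dimensional kernel. If all models are regular, (b) therefore gives
$$\|w\|\le C\|\widehat EFw\|\qquad\text{for }w\in\mathcal R(E^T)=\mathcal N(E)^\perp. \tag{10}$$
Moreover, in each model $E^TF-\lambda$ is semi-Fredholm on the connected set $\mathbb C\setminus[0,2]$, and invertible for large $\lambda$. By constancy of the index and the analytic Fredholm theorem, it is invertible outside a discrete subset. Let $\mathcal Z$ be the union of these subsets over the list of models. The set $\mathcal Z$ is bounded and can accumulate only on $[0,2]$.

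### 4.2 Regular vertices

**Theorem 8.** *Fix the geometry and the weights of a model. In case (D), assume that its mesh has no obtuse angles.*

*(a) If $m=1$, with isotropic coefficients in case (D), the model is regular.*

*(b) For every $m$, the coefficients for which the model is not regular form a closed set of measure zero. For (1), the model is regular for all but finitely many $\gamma$ in each bounded subinterval of $[0,\infty)$.*

*(c) In case (C), if $\varphi$ is concave and nonincreasing on $[0,1]$, the model is regular for (1) whenever $0\le\gamma<2$.*

Part (c) includes the linear cutoff. It covers $\nu<1/4$ in plane strain and $\nu<1/3$ in plane stress.

*Proof.* Let $w\in\mathcal N(E)^\perp\cap\mathcal N(F)$. We may assume that $w$ is real.

(a) We first show that in case (C) each $w_\ell$ is continuous. For a large disc $B$, define $u\in H_0^1(D\cap B)$ by $a(u,v)=b(w,\widehat Ev)$. Since $w\perp\mathcal N(E)$, the function $h_\ell=u-w_\ell$ solves the homogeneous equation in $\mathcal O_\ell\cap B$, and it vanishes on $\partial D$. Since $Fw=0$, we have $u=\sum\chi_\ell h_\ell$.

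At distance $\varrho\le1$ from the curve $\operatorname{dist}(\cdot,D_\ell)=1$, we have $\chi_\ell\le C\varrho$. Away from $\partial B$, local boundedness gives $|h_\ell|\le C\varrho^{-1/2}\|h_\ell\|_{L^4(B)}$ there. So $u$ is continuous inside $B$. Solutions in the convex set $\mathcal O_\ell$ attain continuous boundary values continuously, so $w_\ell=u-h_\ell$ is continuous as well. These classical estimates are in [10, Chapter 8].

Now consider, at points in case (C) and at nodes in case (D),
$$o=\max_\ell w_\ell-\min_\ell w_\ell .$$
By $Fw=0$, zero is a convex combination of the values $w_\ell(x)$ with $x\in\mathcal O_\ell$. Hence $o(x)=w_k(x)-w_\ell(x)$ for some $k,\ell$ with $x\in\mathcal O_k\cap\mathcal O_\ell$. In particular, $o$ vanishes outside the overlaps. Since $w\perp\mathcal N(E)$, the difference $w_k-w_\ell$ solves the homogeneous equation in $\mathcal O_k\cap\mathcal O_\ell$.

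The function $o$ tends to zero at infinity. In case (D) this follows from $w\in L^2(S)$. In case (C) we also use local boundedness: in a distant overlap strip, $o$ is the modulus of a solution that vanishes on both sides.

Suppose that $o$ has a positive maximum at $x$. The corresponding difference satisfies $w_k-w_\ell\le o$, so it also has a maximum at $x$. By the strong maximum principle, $o$ is maximal in a neighbourhood of $x$. In case (D), it is maximal at all nodes coupled to $x$ by a negative stiffness entry, and these couplings connect a nonobtuse mesh. Thus $o$ is a positive constant, a contradiction. So $o=0$, and then $w=0$.

(b) Let $\mathbb A_t$ be an affine family of positive definite coefficients on an interval, with $\mathbb A_0=I$. In fixed Hilbert norms, the map
$$\mathcal M_tw=\big(\widehat EFw,\ b_t(w,\cdot)|_{\mathcal N(E)}\big)$$
is affine in $t$. It has closed range and finite-dimensional kernel by Lemma 7(a). So $\mathcal M_t^*\mathcal M_t$ is a polynomial family of Fredholm operators. It is invertible at $t=0$, by (a) applied to each component. By the analytic Fredholm theorem, it is invertible outside a discrete set.

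This gives the assertion for (1). For general coefficients, regularity is an open condition, and polar coordinates about $I$ show that the exceptional set has measure zero.

(c) Since $\{\eta_\ell w_\ell\}\in\mathcal N(E)$, we have $\sum_\ell a(w_\ell,\eta_\ell w_\ell)=0$. After integration by parts, (1) equals $\int\sum A_{ij}\partial_ju\cdot\partial_iv$, with the symmetric matrices
$$A_{ij}=\delta_{ij}I+\tfrac\gamma2(e_ie_j^T+e_je_i^T).$$
For real $v\in C_c^\infty(\mathcal O_\ell)^2$ we obtain
$$a(v,\eta_\ell v)=\int\eta_\ell\sum A_{ij}\partial_jv\cdot\partial_iv-\tfrac12\big\langle\nabla^2\eta_\ell,\ |v|^2I+\gamma vv^T\big\rangle\ge\Big(1-\frac\gamma2\Big)\int\eta_\ell|\nabla v|^2,$$
because $\eta_\ell$ is concave on $\mathcal O_\ell$. By (2), the inequality extends to $G_\ell$. Since $\eta_\ell>0$ on $\mathcal O_\ell$, we conclude that $w=0$. ∎

**Remark 9 (The angle).** If all models are regular, (10) gives $\|w\|\le C\|w-y\|$ for $w\in\mathcal R(E^T)$ and $y\in\mathcal N(F)$. So the maximal angle between $\mathcal R(E^T)$ and $\mathcal R(F^T)$ stays away from $\pi/2$. Regularity is also necessary. If the model at $z$ has a nonzero $w\in\mathcal N(E)^\perp\cap\mathcal N(F)$, then on $D$ we have $F\psi_zw=0$ and, by (9), $\|\Pi\psi_zw\|\le C\|w\|/\log R$.

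## 5 Condition number estimates

We first show that $E^T$ and $F^T$ nearly agree on the low part of the spectrum of $P$.

**Lemma 10.** *There is $\beta\in(0,1)$ such that, for all $g\in H$,*
$$\|(E-F)^Tg\|\le C\big(\|Pg\|+L^{-1/2}\|E^Tg\|\big)^\beta\|E^Tg\|^{1-\beta}.$$

*Proof.* Put $w=E^Tg$ and $v=Ew=Pg$, and normalize $\|w\|=1$. Let $\vartheta=\|v\|+L^{-1/2}$. We may assume that $\vartheta$ is small. Put $R=\vartheta^{-1/5}$, so that $4R\le R^4\le c_0L$.

Apply Poincaré's inequality in each disc $B(z,R^4)$. Estimate the mean of $v$ through its values on $S\cap B(z,R^4)$, a set of area at least $R^4$. Since $\|v\|_{L^2(S)}\le C$, summation over the vertices gives
$$\|v\|_{L^2(\{d<4R\})}\le C(R^{-1}+R^4\|v\|)\le C/R.$$

Let $e(r)$ be the part of $b(w,w)$ in $\{d<r\}$. For $R_0\le r\le R$, let $\psi$ equal one on $\{d\le2r\}$ and zero on $\{d\ge3r\}$, with $|\nabla\psi|\le1/r$. Since $\psi(w-\widehat Ev)\in\mathcal N(E)$, we have $b(w,\psi w)=b(w,\psi\widehat Ev)$. By (2) and (3),
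$$e(r)\le C\big(e(4r)-e(r)\big)+C/R.$$
Thus $e(r)\le\frac C{C+1}e(4r)+1/R$. Iterating from $r=4R_0$ up to $R$, we get $e(4R_0)\le C\vartheta^{2\beta}$ for some fixed $\beta\in(0,1)$.

Now take $\phi\in G$ and the cutoff with $r=R_0$. By (8), $n=(E-F)(1-\psi)\phi$ satisfies $Pn=2n$. Hence
$$|a(n,g)|=\tfrac12|a(n,v)|\le C\vartheta\|\phi\|.$$
The function $y=(E-F)\psi\phi$ is supported in $\{d<4R_0\}$. Hence
$$|a(y,g)|=|b(\widehat Ey,w)|\le C\vartheta^\beta\|\phi\|.$$
Adding the two estimates proves the lemma. ∎

**Theorem 11.** *In case (C) or (D), suppose that all models are regular, and let $s=\beta/4$. For large $L$, the operator $\mathcal T$ is invertible and*
$$\mathcal T^{-1}=\mathcal P^{-1}+\mathcal P^{s-1/2}Z\,\mathcal P^{-1/2},\qquad\|Z\|\le C. \tag{11}$$
*In particular, $\|\mathcal T^{-1}-\mathcal P^{-1}\|\le CL^{-s}\|\mathcal P^{-1}\|$ and $\kappa(\mathcal T)\le C\tau/\delta$.*

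*Proof.* Put $W_1=P^{-1/2}(E-F)E^TP^{-1/2}$, so that $I-W_1=P^{-1/2}TP^{-1/2}$. Lemma 10 gives $\|W_1\|\le C$. By (10) and (4), $I-W_1$ is bounded below, so it has a uniformly bounded inverse.

Let $U=P^{1/2}\mathcal P^{-1/2}$ and $W=U^*W_1U$. Then $\|U\|\le1$ and
$$\mathcal T=\mathcal P^{1/2}(I-W)\mathcal P^{1/2}.$$
The operator $I-UU^*=P^{-1/2}P_0\mathcal P^{-1}P^{1/2}$ is a self-adjoint contraction with range in $P^{-1/2}V_0$. If $x=P^{-1/2}v$ with $v\in V_0$, then $\|v\|^2=a(P^{1/2}v,x)$, and (A2) gives $\|v\|\le CL^{-1/2}\|x\|$. Lemma 10 with $g=P^{-1}v$ yields $\|W_1^*x\|\le CL^{-\beta/2}\|x\|$. Therefore
$$\|(I-UU^*)W_1\|\le CL^{-\beta/2}.$$
So $I-UU^*W_1$ has a uniformly bounded inverse. The same holds for $I-W$, because
$$(I-W)^{-1}=I+U^*W_1(I-UU^*W_1)^{-1}U.$$

Expanding $\|Pg+P_0g\|^2$ and using (A2), we find
$$\|Pg\|^2\le\|\mathcal Pg\|^2+C_0L^{-1}\|E^Tg\|^2.$$
Apply Lemma 10 to $g=\mathcal P^{-1/2}x$, and use $\mathcal P\ge c/L$. This gives
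$$\|W^*x\|\le C\|\mathcal P^{1/2}x\|^\beta\|x\|^{1-\beta}.$$
On the spectral subspace of $\mathcal P$ for $(2^{-j-1},2^{-j}]$, the norm of $W^*\mathcal P^{-s}$ is thus at most $C2^{-j\beta/4}$. Summing over $j$ gives $\|\mathcal P^{-s}W\|\le C$. So (11) holds with $Z=\mathcal P^{-s}W(I-W)^{-1}$. The remaining assertions follow from Lemma 2 and $\|\mathcal T\|\le C$. ∎

**Corollary 12.** *Assume the hypotheses of Theorem 11, and take arguments in $(-\pi,\pi]$.*

*(a) There is $C_2$ such that, if $\lambda\ne0$ and $|\arg\lambda|\ge C_2|\lambda|^s$, then*
$$\|(\lambda-\mathcal T)^{-1}-(\lambda-\mathcal P)^{-1}\|\le\frac{C|\lambda|^{s-1}}{|\arg\lambda|^2},\qquad\|(\lambda-\mathcal T)^{-1}\|\le\frac C{|\lambda|\,|\arg\lambda|}.$$

*(b) On each compact subset of $\mathbb C\setminus([0,2]\cup\mathcal Z)$, the resolvent of $\mathcal T$ is uniformly bounded for all sufficiently large $L$.*

*Proof.* (a) Put $X=\mathcal P^{-1}$, $z=1/\lambda$ and $Y=(X-z)^{-1}$. For $0\le q\le1$, the spectral theorem gives $\|X^qY\|\le C|z|^{q-1}/|\arg z|$. For $C_2$ large we thus have $\|X^{1-s}YZ\|\le\frac12$, and (11) gives
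$$(\mathcal T^{-1}-z)^{-1}=Y-YX^{1/2-s}Z(I+X^{1-s}YZ)^{-1}X^{1/2}Y.$$
Now use $(\lambda-\mathcal T)^{-1}=z+z^2(\mathcal T^{-1}-z)^{-1}$ and the same identity for $\mathcal P$.

(b) Let $y=(T-\lambda)u$ and $w=E^Tu$. Then $(E^TF-\lambda)w=E^Ty$ and $\lambda u=Fw-y$. Lemma 7(b) gives $\|u\|\le C\|y\|$. Finally,
$$(T-\lambda)(P_0-\lambda)=TP_0-\lambda(\mathcal T-\lambda),$$
and $\|TP_0\|\le CL^{-1/2}$ by (A2). ∎

## 6 Iteration estimates

### 6.1 Residual polynomials

All limits below are taken along a sequence of decompositions with $L\to\infty$, and we omit its index. The number of subdomains may vary arbitrarily along the sequence.

The next lemma reproduces a given behaviour of a residual polynomial near zero. It does so at the cost that the interval $[0,2]$ would require for a self-adjoint operator.

**Lemma 13.** *Suppose that all models are regular, and let $M\simeq L$. Let $f$ be entire, with $f(0)=1$ and*
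$$|f(y^2)|\le Ce^{\sigma|\operatorname{Im}y|}.$$
*Assume that $|f|\le\varepsilon+o(1)$ on $\operatorname{spec}(M\mathcal P)\cap[0,t]$ for each fixed $t$. Then*
$$\limsup\frac{k_{RAS}(\varepsilon)}{\sqrt{M/2}}\le\sigma.$$

*Proof.* Fix $0<\eta<1/2$. Constants in this proof may depend on $\eta$ and $f$.

**Step 1: smoothing.** Let $g(y^2)$ be the Fourier transform of a smooth even probability density supported in $(-\eta,\eta)$, and put $\Phi=fg$. We have $|g|<1$ on $(0,\infty)$ and $g(t)\to0$ as $t\to\infty$. Since $M\mathcal P\ge c$,
$$\Phi(0)=1,\qquad\limsup\|\Phi(M\mathcal P)\|<\varepsilon. \tag{12}$$
By the Paley–Wiener theorem, $\Phi(-\zeta^2)=\int\phi(t)e^{t\zeta}\,dt$, with $\phi$ smooth and supported in $[-\sigma-\eta,\sigma+\eta]$.

**Step 2: a curve around $[0,2]$.** Let $e^{2\eta}<\mu<e^{3\eta}$. For $|\omega|\ge1$ define
$$\Psi(\omega)=-\mu J(\omega)\,e^{-\eta(1-1/\omega)^s},\qquad J(\omega)=\tfrac12(\omega+\omega^{-1})-1.$$
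If $\operatorname{Im}\omega>0$, then $\arg J\in[0,\pi]$, and the exponential subtracts an angle in $(0,1)$. Also $\Psi<0$ for $\omega>1$, and $\Psi>2$ for $\omega\le-1$. By symmetry, $\Psi(\omega)\notin[0,2]$ for all $\omega\ne1$.

Write $\omega=e^y$, with $y=y_1+iy_2$ small and $y_1,y_2\ge0$. Since $J=2\sinh^2(y/2)$, we have $\pi-\arg J\ge cy_1/|y|$. Also $\operatorname{Im}(1-e^{-y})^s\ge c|y|^{s-1}y_2$. Hence, for either sign of $y_2$,
$$|\Psi|\simeq|y|^2,\qquad|\partial_y\Psi|\le C|y|,\qquad|\arg\Psi|\ge c\Big(\frac{y_1}{|y|}+|y|^s\Big). \tag{13}$$
So there is $y_0>0$ such that Corollary 12(a) applies at $\Psi(e^y)$ for $0<|y|\le y_0$.

The function $\arg\Psi(e^{i\alpha})$ is real analytic and nonconstant on $(0,2\pi)$. Thus the image of the unit circle meets each ray from $0$ in a countable set. We can therefore choose $\mu$ so that this image avoids the countable set $\mathcal Z$.

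Only finitely many points $\omega_i$ with $|\omega_i|\ge1$ and $|\log\omega_i|\ge y_0$ are mapped into $\mathcal Z$, and all satisfy $|\omega_i|>1$. Surround them by disjoint discs $\Delta_i\subset\{|\omega|>1\}$ of a small fixed radius $r$. By Corollary 12, for large $L$ the inverse $(\Psi(\omega)-\mathcal T)^{-1}$ exists on $\{|\omega|>1\}\setminus\bigcup\Delta_i$. It is uniformly bounded there away from $\omega=1$.

**Step 3: the polynomial.** Let $B$ be the product of the factors $(\omega-\omega_i)/(1-\bar\omega_i\omega)$, normalized by $B(1)=1$. It is analytic on $|\omega|\ge1$ and at infinity, and $|B|\le1$ there. Moreover $b_0=-B'(1)\ge0$. Put
$$N=\sqrt{\mu M/2},\qquad j=\lceil\eta N/(1+b_0)\rceil,$$
$$\Theta(\omega)=\omega^{\lceil b_0j\rceil}B(\omega)^j\,\frac1N\sum_{k\in\mathbb Z}\phi(k/N)\,\omega^k.$$
Integrating over a sufficiently large circle, define
$$q(\lambda)=\frac1{2\pi i}\oint\frac{\Theta(\omega)\Psi'(\omega)}{\Psi(\omega)-\lambda}\,d\omega.$$
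At infinity $\Psi$ has a simple pole, and $\Theta$ has a pole of order at most $(\sigma+2\eta)N+O(1)$. Expansion in powers of $\lambda/\Psi$ shows that $q$ is a polynomial of at most that degree.

**Step 4: the limit.** On $\partial\Delta_i$ we have $|\Theta|\le C^N(Cr)^j$, with $C$ independent of small $r$. Fix $r$ so small that this tends to zero. Moving the contour to $\omega=e^{\zeta/N}$, $\operatorname{Re}\zeta=1$, gives
$$q(\mathcal T)=\frac1{2\pi i}\int_{1-i\pi N}^{1+i\pi N}\Theta\ \partial_\zeta\Psi\ (\Psi-\mathcal T)^{-1}\,d\zeta+o(1).$$
On this segment, (13) and Corollary 12 give $\|\partial_\zeta\Psi\,(\Psi-\mathcal T)^{-1}\|\le C$. Two summations by parts give $|\Theta|\le C|\zeta|^{-2}$. For fixed $\zeta$,
$$\Theta\to\Phi(-\zeta^2),\qquad M\Psi\to-\zeta^2,\qquad M\partial_\zeta\Psi\to-2\zeta.$$
By Corollary 12(a), replacing $\mathcal T$ by $\mathcal P$ changes the integrand by $O(N^{-2s})$ for fixed $\zeta$. Dominated convergence gives, in operator norm,
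$$q(\mathcal T)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\Phi(-\zeta^2)\,2\zeta\,(\zeta^2+M\mathcal P)^{-1}d\zeta+o(1)=\Phi(M\mathcal P)+o(1).$$
For the last equality, replace $M\mathcal P$ by a number $t\ge0$. The integrand is odd, so the integral is half the sum of its residues in $|\operatorname{Re}\zeta|<1$, and this sum is $2\Phi(t)$.

The same computation with $0$ in place of both operators gives $q(0)\to1$. By (12), $\|q(\mathcal T)/q(0)\|<\varepsilon$ for large $L$. Letting $\eta\to0$ finishes the proof. ∎

**Theorem 14.** *In case (C) or (D), assume (A1), (A2), and that all models are regular. For each $\varepsilon\in(0,1)$,*
$$\limsup_{\delta/\tau\to0}\ \sqrt{\lambda_1}\;k_{RAS}(\varepsilon)\le\frac{\operatorname{arccosh}(1/\varepsilon)}{\sqrt2}.$$
*Moreover, there are $C$ and $L_0$, independent of $N_S$ and $\varepsilon$, such that*
$$k_{RAS}(\varepsilon)\le C\sqrt{\tau/\delta}\,\log(2/\varepsilon)\qquad\text{whenever }\tau/\delta\ge L_0.$$

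*Proof.* Apply Lemma 13 with $M=1/\lambda_1$, $\sigma=\operatorname{arccosh}(1/\varepsilon)$ and $f(t)=\varepsilon\cos(\sigma\sqrt{t-1})$. This proves the first bound along every sequence. By Lemma 2, it follows that $k_{RAS}(1/2)\le C\sqrt L$ for $L\ge L_0$. Powers of the corresponding polynomial give the second bound. ∎

### 6.2 Comparison of the two methods

We now apply Lemma 13 to the limit of the optimal polynomials of AS.

**Theorem 15.** *In case (C), assume (A1), (A2), and that all models are regular. Suppose that each decomposition contains a cross point with a given model, and let $\Lambda>2$ be defined by (7). Then, for each $\varepsilon\in(0,1)$,*
$$\limsup_{\delta/\tau\to0}\frac{k_{RAS}(\varepsilon)}{k_{AS}(\varepsilon)}\le\sqrt{\frac2\Lambda}<1.$$

*Proof.* Put $k=k_{AS}(\varepsilon)$, and let $p$ be a polynomial that realizes it. The Chebyshev bound gives $k\le C\sqrt L$. It suffices to treat a subsequence along which the ratio in the theorem tends to its upper limit and $k/\sqrt L\to\kappa$. We pass to further subsequences as needed. Put $\sigma=2\kappa/\sqrt\Lambda$.

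Let $K=\max_{[0,\Lambda]}|p|\ge1$. The function $p(\Lambda\sin^2(\alpha/2))$ is a trigonometric polynomial of degree $k$, so its modulus is at most $Ke^{k|\operatorname{Im}\alpha|}$. Consequently $p(\cdot/L)/K$ converges locally uniformly to an entire function $f_0$ with
$$|f_0(y^2)|\le e^{\sigma|\operatorname{Im}y|}. \tag{14}$$

We claim that $K$ is bounded. Suppose that $K\to\infty$, and let $|p(\lambda^*)|=K$ with $\lambda^*\in[0,\Lambda]$. By Theorem 4, $\lambda^*<2$, and $|p|\le\varepsilon$ at a point within $C/L$ of $\lambda^*$. Bernstein's inequality states that
$$|p'(\lambda)|\le\frac{kK}{\sqrt{\lambda(\Lambda-\lambda)}}\qquad(0<\lambda<\Lambda).$$
If $L\lambda^*\to\infty$, it gives $K\le\varepsilon+CK/\sqrt{L\lambda^*}$, which is impossible. So $L\lambda^*$ is bounded, and $f_0\not\equiv0$.

On the other hand, Theorem 4 and $K\to\infty$ show that $f_0$ has a zero in every subinterval of $[0,\infty)$ of a certain fixed length. By (14) and Jensen's formula, it has only $O(\sqrt r)$ zeros in $|t|\le r$. This contradiction proves the claim.

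Hence $p(\cdot/L)$ converges to a function $f$ that satisfies the hypotheses of Lemma 13 with $M=L$. We have $f(0)=1$, and $|f|\le\varepsilon$ at some point. So $f$ is not constant, and $\kappa>0$. Lemma 13 gives
$$\limsup\frac{k_{RAS}(\varepsilon)}{k}\le\frac{\sigma}{\kappa\sqrt2}=\sqrt{\frac2\Lambda}.\qquad∎$$

For the Poisson equation, regularity is automatic and the factor is $\sqrt{2\pi/(3\pi-\theta)}$. It equals $2/\sqrt5$ on Cartesian partitions and $\sqrt3/2$ on equilateral triangulations. Every cross point has an angle $\theta\le2\pi/3$, so the factor can always be taken to be at most $\sqrt{6/7}$. The same bounds hold for isotropic elasticity when the vertices are regular.

**Corollary 16.** *Fix $\varepsilon$ and a decomposition as in Theorem 15, with $L$ large. Discretize it as in (D), using the nodal values of the weights of (C), on quasi-uniform meshes of size $h\to0$ whose spaces $H_h$ contain $V_0$. For all sufficiently small $h$,*
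$$k^h_{RAS}(\varepsilon)\le k_{RAS}(\varepsilon),\qquad k^h_{AS}(\varepsilon)\ge k_{AS}(\varepsilon).$$

*Proof.* Since $\mathcal O_\ell$ is convex, the discrete projections $P_{\ell,h}$ converge strongly to $P_\ell$. So every point of the infinite set $\operatorname{spec}\mathcal P$ is a limit of eigenvalues of $\mathcal P_h$. If the second inequality failed along a sequence $h\to0$, the corresponding polynomials would have a convergent subsequence. Its limit would contradict the minimality of $k_{AS}(\varepsilon)$.

For the first inequality, let $I_h$ be nodal interpolation, and take products pointwise. For $v_h\in H_h$, the error $\|I_h(\chi v_h)-\chi v_h\|$ is bounded by both
$$Ch\|\chi\|_{C^2}\|v_h\|\qquad\text{and}\qquad C\|\nabla\chi\|_{L^4}\|v_h\|_{L^4}.$$
By density, it tends to zero for Lipschitz $\chi$ and bounded $v_h$.

Let $u_h\in H_h$ converge weakly to $u$. Then $v_h=u_h-P_{\ell,h}u_h$ converges weakly to $v=u-P_\ell u$, and $a(v_h,I_h(\chi_\ell^2v_h))=0$. By (5) and Rellich's theorem, $\chi_\ell v_h\to\chi_\ell v$ strongly. Thus $(I-T_h)u_h\to(I-T)u$. Since $I-T$ is compact, it follows that $\|(\mathcal T_h-\mathcal T)|_{H_h}\|\to0$. Hence $\limsup_h\|q(\mathcal T_h)\|\le\|q(\mathcal T)\|$ for each polynomial $q$, and the first inequality follows. ∎

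**Remark 17.** We do not claim that the factor $\sqrt{2/\Lambda}$ is optimal, and the thresholds on $\delta/\tau$ and $h$ are not explicit. The strict gain comes from essential spectrum, which the mesh has to resolve. For Boolean weights and a fixed number of overlap layers we have proved Theorems 11 and 14, but not a strict comparison. Three-dimensional problems are not covered.
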